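# Larger learning rates prevent memorization: generalization of stochastic gradient descent for deep networks after any number of epochs

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove generalization bounds for multi-pass stochastic gradient descent with weight decay that improve with the learning rate and hold after any number of epochs. The main bound applies, on high-dimensional mixture data, to every network that begins with a fully connected layer whose outputs are stochastically rounded. It assumes no smoothness, margin or convergence. The gradient bound and the rounding precision enter only through logarithms. Let $\lambda$ be the learning rate, $\mu$ the weight decay, $B$ the batch size, and $D$ an effective dimension that is at most the sample size $n$. Up to logarithms, the parameter count in the classical counting bound is multiplied by $B/(\lambda\mu D)$. Moreover, a network of unlimited size cannot overfit before about $D(\lambda\mu/B)^2$ epochs. Both thresholds are attained in an example with $D=n$. We also prove a distribution-free bound for the normalized loss of homogeneous networks, and give a linear classifier whose test error falls from $1/5$ to $0$ when the learning rate is raised.

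*Keywords:* Generalization, Deep learning, Stochastic gradient descent, Learning rate, Weight decay

## 1. Introduction

Deep networks can fit random labels (Zhang et al., 2017), so their test performance depends on how they are trained. A recurring observation is that stochastic gradient descent (SGD) generalizes better with larger learning rates and smaller batches. The stability bounds of Hardt et al. (2016) suggest the opposite, since they grow with the sum of the learning rates.

Lemire Paquin et al. (2023) took up this discrepancy for homogeneous networks. They measured perturbations relative to the norm of each layer, and found experimentally that larger learning rates make the resulting quantities more favourable. Their theorems do not establish the benefit. The learning rate still enters as a multiplier or an exponent, and the bounds grow with the number of steps. An initial burn-in period is discounted, but it must end within the first epoch.

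We keep their idea of comparing each contribution to a layer with the current size of that layer, and apply it to the whole past of the run. Under weight decay, the first layer is almost exactly a combination of the last $K\approx B/(\lambda\mu)$ inputs. The trained network therefore sees an input only through its inner products with $K$ randomly chosen training examples.

This alone does not rule out overfitting. The coefficients of the combination and all later layers depend on the entire training history, and may hold far more than $n$ bits about the sample. However, those bits were stored before the last $K$ examples were drawn. We show that in high dimension, information stored in advance is nearly useless for recognizing a point from a freshly chosen projection. On average, only a fraction $K/D$ of it can be used.

The paper makes three contributions.

1) A generalization bound for arbitrary architectures above the first layer, which decreases with $\lambda\mu/B$ and is uniform in the number of epochs. A companion bound holds for networks of unlimited size (Theorem 5.3).

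2) A distribution-free bound, also uniform in time, for the normalized loss of deep ReLU networks (Theorem 4.1).

3) A construction attaining both thresholds of Theorem 5.3 up to logarithms, and a separation in test error between small and large learning rates (Theorems 6.1 and 6.2).

## 2. Related work

The stability analysis of homogeneous networks was continued by Ma et al. (2026), who allow more slowly decaying steps but whose bound still grows with time. The deterministic PAC-Bayes bound of Clerico et al. (2025) accumulates a Hessian term along the run. Bounds that are uniform in time are known for Langevin-type algorithms (Mou et al., 2018; Farghly and Rebeschini, 2021; Harel et al., 2025). They depend at least polynomially on the inverse level of the injected noise, whereas our dependence on the rounding precision is logarithmic.

Bounds that improve with the learning rate are known for dynamically stable minima of shallow networks (Wu and Su, 2023; Qiao et al., 2024). They presuppose that training reaches such a minimum. Tuci et al. (2026) treat non-convergent dynamics, with a mutual information term left in the bound. Li et al. (2019) and Lu et al. (2024) prove benefits of large learning rates for particular two-layer models. We know of no earlier bound for deep non-smooth networks that is uniform in time, decreases with the learning rate, and depends on norms only logarithmically.

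Two earlier ideas are essential here. The first is that weight decay makes each layer a combination of recent gradients. Galanti et al. (2022) used this to bound the rank of the weights, and Chen et al. (2024) related low rank to generalization. The same time scale is studied by Wang and Aitchison (2024) and Das et al. (2026). We use in addition that the row space is random and freshly drawn. A rank bound would not suffice, because one fixed projection can already tell all the training points apart.

The second idea is from Bubeck and Sellke (2021), who combine isoperimetry with a count of parameters to show that Lipschitz interpolation of noisy labels needs about $nd$ parameters. Our data model and final union bound follow theirs. We obtain concentration from the randomness of the last batches, through the Brascamp–Lieb inequality, so the network need not be Lipschitz or even continuous.

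## 3. Preliminaries

Let $S=(z_1,\dots,z_n)\sim\mathcal D^n$, where $z=(x,y)\in\mathbb R^d\times\mathcal Y$ and $\mathcal Y$ is finite. The true and empirical risks are $L_{\mathcal D}$ and $L_S$, and $A(S)$ is the network after $T$ steps. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

We split a network into its first layer $W\in\mathbb R^{m\times d}$ and its *head*. The head is everything else: biases, activations, normalization layers, later layers and their optimizer variables. Its state is denoted by $u$. An input reaches the head only through $Wx$. The initial point $(W_0,u_0)$ is fixed independently of the data.

At step $t$, we draw $B$ examples $(x_{t,j},y_{t,j})$ from $S$ uniformly with replacement. The head receives their pre-activations and labels. It returns its next state $u_{t+1}$ and vectors $\delta_{t,j}\in\mathbb R^m$, and then

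$$W_{t+1}=(1-\lambda_t\mu)W_t-\frac{\lambda_t}{B}\sum_{j=1}^B\delta_{t,j}x_{t,j}^\top,\qquad 0\le\lambda_t\mu<1. \tag{1}$$

The schedule $(\lambda_t)$ is deterministic. For SGD with weight decay, the $\delta_{t,j}$ are the backpropagated errors. Our upper bounds allow the head to follow any measurable rule, which may depend on $t$ and on an independent random seed.

Put $a_{s,t}=\prod_{s\le i<t}(1-\lambda_i\mu)$. Fix a window length $k$ and let $K=kB$. For $t\ge k$, unrolling (1) as in Galanti et al. (2022) gives

$$W_t=a_{t-k,t}\,W_{t-k}+V_tX_t^\top. \tag{2}$$

Here $X_t\in\mathbb R^{d\times K}$ has columns $x_{s,j}$ for $t-k\le s<t$. The matrix $V_t\in\mathbb R^{m\times K}$ has the corresponding columns $-a_{s+1,t}\lambda_s\delta_{s,j}/B$.

The proofs for Sections 4, 5 and 6 are in Appendices A, B and C.

## 4. Homogeneous case: A warm-up for the general case

Consider a bias-free ReLU network with $l$ layers and scalar output. The case $l=1$ is a linear classifier. Following Lemire Paquin et al. (2023), the normalized risks $L^\alpha_{\mathcal D}$ and $L^\alpha_S$ are computed after rescaling each layer, assumed nonzero, to Frobenius norm $\alpha$. Let $\operatorname{tr}_K\Sigma$ be the sum of the $K$ largest eigenvalues of $\Sigma=\mathbb E\,xx^\top$.

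**Theorem 4.1.** *Assume $\|x\|\le R$. Assume that the loss is $L$-Lipschitz in the score and lies in $[0,M_\alpha]$ for scores of magnitude at most $\alpha^lR$. For every $k\le T$,*

$$\mathbb E\big[L^\alpha_{\mathcal D}(A(S))-L^\alpha_S(A(S))\big]\le 5L\alpha^l\sqrt{\frac{l\operatorname{tr}_K\Sigma}{n}}+\frac{M_\alpha K}{n}+2L\alpha^lR\;\mathbb E\min\{1,F_k\}, \tag{3}$$

*where $F_k=a_{T-k,T}\|W_{T-k}\|_F/\|W_T\|_F$.*

The first $T-k$ steps are a burn-in period that may last any number of epochs. At a constant learning rate, $F_k$ is negligible once $k$ exceeds $1/(\lambda\mu)$ by a logarithmic factor, unless the norm of the layer collapses. For $\Sigma=I$, the leading term then scales as $\sqrt{B/(\lambda\mu n)}$, compared with $\sqrt{d/n}$ for uniform convergence over the normalized class.

The theorem also allows $\mu=0$, in which case $F_k$ is the inverse of the growth of the norm. Suppose further that the training loss is invariant to rescaling $W$, and let $\zeta_t$ be the ratio of gradient norm to weight norm for the first layer. This is the layerwise ratio measured by Lemire Paquin et al. (2023). The gradient is orthogonal to $W_t$, so for any $\mu$,

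$$F_k=\prod_{t=T-k}^{T-1}\Big(1+\frac{\lambda_t^2\zeta_t^2}{(1-\lambda_t\mu)^2}\Big)^{-1/2}.$$

Large angular steps $\lambda_t\zeta_t$ thus improve (3), although they worsen a bound based on the distance between two runs.

Theorem 4.1 controls the head through the factor $\alpha^l$. The next section removes this factor.

## 5. General case

If the inputs have low dimension, the last $K$ of them span the input space and (2) imposes no restriction. We therefore need an assumption on the data.

**Definition 5.1.** The distribution $\mathcal D$ is a *$(q,\rho,\tau)$-mixture* if $x=\theta_c+\xi+g$, where:

- $c$ is a random element of $\{1,\dots,q\}$, and $\|\theta_c\|\le\rho$;
- given $c$, the vector $\xi$ has mean zero and $\mathbb E\,e^{f(\xi)-\mathbb Ef(\xi)}\le e^{\tau^2\operatorname{Lip}(f)^2/2}$ for all Lipschitz $f$;
- $g\sim N(0,I_d)$ is independent of $(c,\xi)$.

The label may depend on $(c,\xi,g)$ in any way. The *effective dimension* is

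$$D=\min\Big\{n,\ \frac{d}{1+\rho^2}\Big\}.$$

This includes Gaussian mixtures with covariances between $I$ and $(1+\tau^2)I$. It also includes mixtures of Lipschitz images of Gaussians observed with noise.

**Definition 5.2.** The network has *precision $\nu$* if, in training and prediction, the head receives $Q(Wx)$ in place of $Wx$. Here $Q$ is stochastic rounding: $Q(v)_i=\nu\lfloor v_i/\nu+U_i\rfloor$, with fresh independent offsets $U_i$ uniform on $[0,1]$. The head has *$b$ bits* if its state lies in a fixed set of size $2^b$. We allow $b=\infty$.

The loss is now any $[0,1]$-valued measurable function of $(Q(Wx),y,u)$, such as the $0$–$1$ loss. Risks are averaged over the rounding at prediction time.

**Theorem 5.3.** *Let $\mathcal D$ be a $(q,\rho,\tau)$-mixture. Train a network of precision $\nu$ with a head of $b$ bits by (1), for $N=TB/n$ epochs, with $\mu>0$ and $\|\delta_{t,j}\|\le G$. Let $Z\ge2$ be an upper bound on*

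$$n,\quad m,\quad|\mathcal Y|,\quad\rho^2+(1+\tau^2)d,\quad G,\quad1/\mu,\quad1/\nu,\quad\|W_0\|,$$

*and put $\Lambda=12\log Z$. Choose $k$ so that any $k$ consecutive learning rates sum to at least $\Lambda/\mu$, and let $K=kB$. Then*

$$\mathbb E\big|L_{\mathcal D}(A(S))-L_S(A(S))\big|\le C\left(\sqrt{\frac KD\,\min\Big\{\frac{b+mK\Lambda}{n},\ NK\Lambda\Big\}}+\sqrt{\frac qn}+\frac Kn\right), \tag{4}$$

*where $C$ depends only on $\tau$ and $|\mathcal Y|$. At a constant learning rate one may take $K=B\lceil\Lambda/(\lambda\mu)\rceil$.*

The first entry of the minimum does not involve $T$, and its proof uses the condition on the learning rates only for the last $2k$ steps. Counting the states of the head would give $\sqrt{b/n}$. Up to logarithms, (4) replaces this with

$$\sqrt{\frac{B}{\lambda\mu D}\cdot\frac bn}.$$

The learning rate and batch size enter through their ratio, in agreement with the practice of scaling them together.

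For example, suppose that $D=n$, $q=o(n)$, $m\le n$, $Z$ is polynomial in $n$, and $B/(\lambda\mu)$ is polylogarithmic. Then a head with $n^{2-\varepsilon}$ bits has a vanishing gap after any number of epochs. Uniform convergence over the architecture gives nothing here, since $d\ge n$ and a single neuron can represent every labelling of the sample.

The second entry of the minimum does not involve the size of the head. However large the network is, overfitting takes about $D(\lambda\mu/B)^2$ epochs.

The proof has two main ingredients. The first says that an average of bounded functions of well-spread projections is concentrated, even if each function is discontinuous.

**Lemma 5.4.** *Let $P_1,\dots,P_M$ be orthogonal projections with $\sum_rP_r\preceq\kappa I$. Let $\psi_r:\mathbb R^d\to[-1,1]$ be measurable, with $\psi_r(x)=\psi_r(P_rx)$, and put $F=M^{-1}\sum_r\psi_r$. Under Definition 5.1, for all real $h$,*

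$$\mathbb E\big[e^{h(F(x)-\mathbb E[F(x)\mid c])}\,\big|\,c\big]\le\exp\Big(\frac{h^2(1+\tau^2)\kappa}{2M}\Big).$$

The second applies this to predictors built from a summary of the sample and a fresh window of examples.

**Proposition 5.5.** *Let $\mathcal D$ be a $(q,\rho,\tau)$-mixture. Let $S$, a seed $\omega$, and a uniform sequence $J\in[n]^K$ be independent. Let $J_0$ be a set of at most $2K$ indices determined by $\omega$. Let $\Omega=\Omega(S,\omega)$ take values in a fixed set of size at most $e^H$. If*

$$\varphi(x,y)=\Phi\big(\Omega,\ \omega,\ z_{J_0},\ z_J,\ (\langle x,x_j\rangle)_{j\in J},\ y\big)\in[0,1]$$

*for a measurable $\Phi$, then*

$$\mathbb E\Big|\mathbb E_{\mathcal D}\varphi-\frac1n\sum_{i=1}^n\varphi(z_i)\Big|\le C\Big(\sqrt{\frac{KH}{nD}}+\sqrt{\frac qn}+\frac Kn\Big).$$

Theorem 5.3 follows from two choices of $\Omega$. One is the state of the network $k$ steps before the end. The other is the list of inner products and labels that the network has had access to during training.

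## 6. Examples

### 6.1. Sharpness of the two thresholds

For $D=n$, the bound (4) ceases to be informative when both $b\gtrsim n^2/K$ and $N\gtrsim n/K^2$. Within the class of heads covered by the theorem, overfitting does become possible at this point.

**Theorem 6.1.** *Let $d=n$ be large, let $x\sim N(0,I_d)$, and let $y$ be an independent uniform sign. Take $B=\mu=1$ and $\lambda=1/k_0$, for an integer $2\le k_0\le\sqrt n$. There is a network with $m=O(k_0\log n)$, $G=1$, $\nu=n^{-12}$, and a head of $O(n^2\log n/k_0)$ bits, such that*

$$\mathbb E\big[L^{0-1}_{\mathcal D}(A(S))-L^{0-1}_S(A(S))\big]\ge0.4$$

*whenever the number of epochs is at least $301\,n/k_0^2$.*

Here $K=\Theta(k_0\log n)$, so both thresholds match up to logarithms. The head is a lookup table. We do not claim that a standard architecture attains these thresholds.

Some limit on precision is also necessary. In exact arithmetic, take $m=T$, $W_0=0$ and $\delta_t=-y_te_t$, where $e_t$ is a standard basis vector. Rescaling coordinate $t$ of $W_Tx$ recovers $y_t\langle x_t,x\rangle$. On the data above, predicting the sign of the largest such value in magnitude recalls every example drawn, with high probability and at any learning rate.

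### 6.2. Learning rate and test error

A small gap is useful only if the network still learns. In the next example, the regime $K\ll D$ gives vanishing test error, while a small learning rate does not.

Let $d=n^4$ and $r^2=n^{5/2}$. Let $x=yr\beta+g$, where $y$ is a uniform sign, $g\sim N(0,I_d)$, and $y,\beta,g$ are independent. The vector $\beta$ equals $\beta_1=e_1$ with probability $4/5$ and $\beta_2=e_2-e_1$ otherwise. This is a mixture with $q=4$, and $D=n$ for large $n$.

**Theorem 6.2.** *Train a linear classifier on these data by SGD on the hinge loss, in exact arithmetic, with $w_0=0$, $B=1$, $\mu=r^2/20$, and any $T\ge\log n/(\lambda\mu)$. As $n\to\infty$:*

*(i) if $\lambda\mu\le n^{-3}$, the expected test error tends to $1/5$;*

*(ii) if $\lambda\mu\to0$ and $n\lambda\mu/\log n\to\infty$, the expected test error tends to $0$.*

Both runs optimize the same strongly convex objective. In (i), SGD approaches its minimizer, which fits each example through its own noise. This is the proliferation of support vectors described by Hsu et al. (2021). In (ii), the noise of an example is usually forgotten before that example returns, so the margin must come from the signal.

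## 7. Conclusion

Under weight decay, a larger learning rate shortens the window of examples through which a network sees its input. In high dimension this limits memorization whatever follows the first layer, with sharp thresholds in both memory and training time.

The results have three limitations. First, Theorem 5.3 improves on counting only when $B/(\lambda\mu)$ is smaller than $D$, which is more aggressive than common hyperparameters. Second, it does not cover a convolutional first layer, or coordinatewise adaptive updates of that layer. Third, it bounds the generalization gap directly and makes no claim that runs on neighbouring samples stay close. Extending the argument to windows longer than the input dimension is the main open problem.

## Appendix A. Proof for the homogeneous case

We use Theorem 1 of Golowich et al. (2018). Let $f$ range over bias-free ReLU networks with $l$ layers of Frobenius norm at most $\alpha$. For independent uniform signs $\varepsilon_i$ and any vectors $v_i$,

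$$\mathbb E\sup_f\sum_i\varepsilon_if(v_i)\le\alpha^l\big(\sqrt{2l\log2}+1\big)\Big(\sum_i\|v_i\|^2\Big)^{1/2}.$$

**Proof of Theorem 4.1:** Let $J$ be the set of indices drawn in the last $k$ steps, and let $P$ project onto the span of their inputs. By (2),

$$\|W_T(I-P)\|\le\min\{1,F_k\}\,\|W_T\|_F.$$

Replacing $x$ by $Px$ therefore changes each normalized loss by at most $L\alpha^lR\min\{1,F_k\}$. Doing this in both risks gives the last term of (3).

Condition on $J$ and $z_J$. The indices in $J$ contribute at most $M_\alpha K/n$ to the gap. The other examples are independent of $P$, and satisfy $\mathbb E\|Px_i\|^2=\operatorname{tr}(P\Sigma)\le\operatorname{tr}_K\Sigma$. By symmetrization, contraction and the cited bound, their expected contribution is at most

$$\frac{2L\alpha^l}{n}\big(\sqrt{2l\log2}+1\big)\sqrt{n\operatorname{tr}_K\Sigma}\ \le\ 5L\alpha^l\sqrt{\frac{l\operatorname{tr}_K\Sigma}{n}}.\qquad\square$$

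## Appendix B. Proofs for the general case

Constants $C$ depend only on $\tau$ and $|\mathcal Y|$. We use two classical facts.

*Geometric Brascamp–Lieb inequality, Gaussian form* (Ball, 1989; Barthe, 1998). Let $P_r$ be orthogonal projections and $\gamma_r>0$, with $\sum_r\gamma_rP_r=I$. For nonnegative measurable $f_r$ and a standard Gaussian $g$,

$$\mathbb E\prod_rf_r(P_rg)^{\gamma_r}\le\prod_r\big(\mathbb Ef_r(P_rg)\big)^{\gamma_r}. \tag{B.1}$$

This also holds when $\sum_r\gamma_rP_r\preceq I$: write the difference as a positive combination of rank-one projections, and attach the constant function $1$ to each.

*Smallest singular value* (Davidson and Szarek, 2001). A standard Gaussian $p\times p'$ matrix with $p\ge p'$ has smallest singular value at least $\sqrt p-\sqrt{p'}-h$, with probability at least $1-e^{-h^2/2}$.

**Proof of Lemma 5.4:** Put $\bar F(v)=\mathbb EF(v+g)$. For fixed $v$, the function $\psi_r(v+g)$ depends only on $P_rg$. Apply (B.1) with $\gamma_r=1/\kappa$ and $f_r=\exp(h\kappa\psi_r(v+\cdot)/M)$, and apply Hoeffding's lemma to each factor. This gives

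$$\log\mathbb Ee^{hF(v+g)}\le h\bar F(v)+\frac M\kappa\cdot\frac{h^2\kappa^2}{2M^2}=h\bar F(v)+\frac{h^2\kappa}{2M}.$$

For a unit vector $e$, differentiating the Gaussian density yields

$$|\langle\nabla\bar F(v),e\rangle|=\Big|\frac1M\sum_r\mathbb E\big[\psi_r(v+g)\langle g,P_re\rangle\big]\Big|\le\frac1M\sum_r\|P_re\|\le\sqrt{\kappa/M}.$$

The equality uses that $(I-P_r)g$ is centered and independent of $P_rg$. Thus $\bar F$ is $\sqrt{\kappa/M}$-Lipschitz. Set $v=\theta_c+\xi$ and use the assumption on $\xi$. $\square$

**Proof of Proposition 5.5:** We may assume $K\le n/16$, since otherwise the bound is trivial. Let $M=\max\{1,\lfloor D/(16K)\rfloor\}$. Then $M\ge D/(32K)$ and $MK\le n/16$.

*Step 1: many disjoint windows.* Draw a uniform permutation $\pi$ of $[n]$, independently of everything else. For $r\le M$, form $J_r$ from $J$ by replacing its $i$-th distinct value with $\pi((r-1)K+i)$. Each $J_r$ is uniform on $[n]^K$ and independent of $(S,\omega)$. Different $J_r$ share no index.

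Let $\varphi_r$ be the function obtained by using $J_r$ in place of $J$. All the $\varphi_r$ use the same $\Omega$, and each has the same expected absolute gap as $\varphi$.

Put $I'=\pi(\{MK+1,\dots,n\})$ and $I=I'\setminus J_0$, so that $|I|\ge n/2$. Given $(S,\omega,J_r)$, the set $I'$ is a uniform subset of $[n]\setminus J_r$ of fixed size. The averages of $\varphi_r$ over these two sets therefore differ by at most $n^{-1/2}$ in expectation. Removing $J_r$ from $[n]$, or $J_0$ from $I'$, changes an average by $O(K/n)$.

Write $\Delta(f)=\mathbb E_{\mathcal D}f-|I|^{-1}\sum_{i\in I}f(z_i)$. It remains to bound the expectation of

$$\frac1M\sum_r|\Delta(\varphi_r)|=\max_{\varepsilon\in\{\pm1\}^M}\Delta\Big(\frac1M\sum_r\varepsilon_r\varphi_r\Big). \tag{B.2}$$

*Step 2: the windows are well spread.* Let $Y_r$ have as columns the inputs at the distinct indices of $J_r$. Let $P_r$ project onto their span, and put $\kappa=\|\sum_rP_r\|$. We claim that $\mathbb E\kappa\le C$.

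This is clear for $M=1$. If $M\ge2$, then $K\le d/32$ and $MK\le D$. Condition on the vectors $\theta_{c_j}+\xi_j$ for $j\in J_r$, and project onto a subspace of dimension $d-K$ orthogonal to them. The projected $Y_r$ is a standard Gaussian matrix. Hence, except with probability $e^{-d/32}$,

$$s_{\min}(Y_r)\ge\sqrt{d-K}-\sqrt K-\sqrt d/4\ge\sqrt d/2.$$

In that case $P_r\preceq(4/d)Y_rY_r^\top$, and in every case $\|P_r\|\le1$. With $Y=[Y_1,\dots,Y_M]$,

$$\mathbb E\kappa\le\frac4d\,\mathbb E\|Y\|^2+Me^{-d/32}.$$

The means $\theta_{c_j}$ form a matrix of squared norm at most $\rho^2MK\le d$. Given the components, the remaining part of $Y$ has independent centered columns, each sub-Gaussian in every direction with variance proxy $1+\tau^2$. The standard net argument (Vershynin, 2018, Section 4.4) bounds its expected squared norm by $C(d+MK)\le Cd$. Since $M\le d$, the claim follows.

*Step 3: a union bound.* Condition on $\omega$, $J$, $\pi$, and all examples outside $I$. This fixes the projections and $\kappa$. The examples in $I$ remain independent with law $\mathcal D$.

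As $\Omega$ and $\varepsilon$ range over their possible values, the function in (B.2) ranges over a fixed family $\mathcal F$ of at most $e^H2^M$ functions. For each $F\in\mathcal F$ and each label $y'$, Lemma 5.4 applies to $F(\cdot,y')$.

Put $F^*(c,y')=\mathbb E[F(x,y')\mid c]$ and $v=(1+\tau^2)\kappa/M$. A union bound over labels gives

$$\mathbb P\big(|F(x,y)-F^*(c,y)|>h\big)\le2|\mathcal Y|\,e^{-h^2/(2v)}.$$

After centering, $F-F^*$ is therefore sub-Gaussian with variance proxy $Cv$. Regard the component $c_i$ as part of example $i$. The maximal inequality for sub-Gaussian variables yields

$$\mathbb E\max_{F\in\mathcal F}\Delta(F-F^*)\le C\sqrt{\frac{\kappa(H+M)}{Mn}}.$$

Since $|F^*|\le1$, every $\Delta(F^*)$ is at most the $\ell_1$ distance between the empirical and true laws of $(c,y)$. That distance has expectation at most $\sqrt{q|\mathcal Y|/|I|}$. Remove the conditioning, and use $\mathbb E\sqrt\kappa\le C$ and $1/M\le32K/D$. $\square$

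**Proof of Theorem 5.3:** Again assume $K\le n/16$. If $T<2k$, the output depends on fewer than $2K$ examples and, given the indices, is independent of the rest. The expected absolute gap is then at most $2K/n+n^{-1/2}$. So assume $T\ge2k$, and put $t_1=T-k$.

Let $J$ be the indices of the last $k$ steps. Let $\omega$ contain all earlier indices, all rounding offsets used in training, and the seed of the head. Let $J_0$ contain the indices of the first $k$ steps and of the $k$ steps preceding $t_1$.

*Step 1: basic estimates.* Since $\mathbb E\|x\|^2\le Z$, we have $\mathbb P(\|x\|>Z^2)\le Z^{-3}$. Except with probability $Z^{-2}$, all training inputs have norm at most $Z^2$. The estimates below are made on this event.

By (1), $W_{t+1}$ is a convex combination of $W_t$ and a matrix of norm at most $GZ^2/\mu$. Hence $\|W_t\|\le Z^4$ for all $t$. Since $a_{t-k,t}\le e^{-\Lambda}$, equation (2) gives

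$$\|W_t-V_tX_t^\top\|\le Z^{-8}\qquad(t\ge k). \tag{B.3}$$

Telescoping gives $\sum_s\lambda_s\mu\,a_{s+1,t}\le1$, so the column norms of $V_t$ sum to at most $G/\mu\le Z^2$. Finally, if two vectors are rounded with the same fresh offsets, then

$$\mathbb P\big(Q(v)\ne Q(v')\big)\le\|v-v'\|_1/\nu\le Z^2\|v-v'\|. \tag{B.4}$$

*Step 2: the bound in terms of $b$.* Round the entries of $V_{t_1}$ to multiples of $Z^{-12}$, obtaining $V'$. Set $\Omega=(u_{t_1},V')$. The logarithm of the number of its possible values is at most $b+CmK\Lambda$. By (B.3),

$$\|W_{t_1}-V'X_{t_1}^\top\|\le Z^{-8}+K\sqrt m\,Z^{-12}Z^2\le2Z^{-8}.$$

Start a second run at time $t_1$ from $(V'X_{t_1}^\top,u_{t_1})$, with the same batches, offsets and seed. This run is determined by $(\Omega,\omega,z_{J_0},z_J)$.

As long as their rounded pre-activations agree, the two runs have the same head states and the same $\delta_{t,j}$. The difference between their first layers is then multiplied by $1-\lambda_t\mu$ at each step. Their unrounded pre-activations thus differ by at most $2Z^{-6}$. By (B.4), the probability of any disagreement is at most $2KZ^{-4}$.

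Let $\tilde u_T$ and $\tilde V_T$ be the final head state and coefficient matrix of the second run. Define $\varphi(x,y)$ as the loss of the head $\tilde u_T$ on $Q(\tilde V_TX_T^\top x)$, averaged over the rounding. This function has the form required by Proposition 5.5.

When the runs agree, (B.3) and (B.4) show that $\varphi$ is within $Z^{-4}$ of the loss of $A(S)$ whenever $\|x\|\le Z^2$. The two expected absolute gaps therefore differ by $O(Z^{-2})$, which is absorbed by the term $K/n$. Proposition 5.5 gives the first entry of the minimum in (4).

*Step 3: the bound in terms of $N$.* We may assume $N\le n$, since otherwise this bound is trivial. There are then at most $n^2$ rounding calls in training.

Now let $\Omega$ list, for every $k\le t<t_1$ and $j\le B$, the label $y_{t,j}$ and the $K$ numbers $X_t^\top x_{t,j}$. Clip these numbers to $[-Z^4,Z^4]$ and round them to multiples of $Z^{-8}$. We may take

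$$H\le C\,TBK\Lambda=C\,nNK\Lambda.$$

From $(\Omega,\omega,z_{J_0})$ we simulate training up to time $t_1$. The first $k$ steps are reproduced exactly. At each later step, the simulation computes its own $V_t$ from its earlier vectors $\delta_{s,j}$. It multiplies this matrix by the listed inner products, applies $Q$ with the original offsets, and passes the results and the labels to the head.

Until the first disagreement, the error in each pre-activation is at most

$$Z^{-8}\cdot Z^2+Z^2\cdot Z^{-8}=2Z^{-6},$$

by (B.3) and the bound on the columns of $V_t$. By (B.4), the simulation recovers $(u_{t_1},V_{t_1})$ exactly, except with probability $2n^2Z^{-4}\le2Z^{-2}$.

Continue from the simulated pair as in Step 2. Proposition 5.5 gives the second entry of the minimum. $\square$

## Appendix C. Proofs for the examples

**Proof of Theorem 6.1:** Write $(x_{(t)},y_{(t)})$ for the example drawn at step $t$, and put $a=1-\lambda$. Take $W_0=0$, $m=\lceil12k_0\log n\rceil$, and $\delta_t=-e_{t\bmod m}$. For $0\le s<t\le s+k_0$, row $s\bmod m$ of $W_t$ is

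$$\lambda a^{t-1-s}\big(x_{(s)}+a^mx_{(s-m)}+a^{2m}x_{(s-2m)}+\cdots\big)^\top.$$

We have $a^{k_0}\ge1/4$ and $a^m\le n^{-12}$. With probability $1-o(1)$, all training inputs have squared norm at most $2n$. For every training input $x$, the head can then read $\langle x_{(s)},x\rangle$ from $Q(W_tx)$ with error at most $n^{-10}$.

Let $T_0=\lceil300n^2/k_0^2\rceil$. For large $n$, the assumption on the number of epochs gives $T\ge T_0+k_0$. For all $s<t<T_0$ with $t-s\le k_0$, the head stores its reading of $\langle x_{(s)},x_{(t)}\rangle$ and the sign $y_{(s)}y_{(t)}$. It also keeps the latest $k_0$ labels. With readings clipped to $[-3n,3n]$, this takes $O(T_0k_0\log n)$ bits, as claimed.

To classify $x$, the head reads $\langle x_{(s)},x\rangle$ for each of the last $k_0$ steps. If a reading is within $2n^{-10}$ of a stored value, it outputs $y_{(s)}$ times the stored sign. Otherwise it outputs $1$.

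A quadratic polynomial $p$ in standard Gaussians satisfies $\mathbb P(|p|\le\epsilon\|p\|_{L^2})\le C\sqrt\epsilon$ (Carbery and Wright, 2001). The inner products of two distinct unordered pairs of indices, with repetition allowed, differ by such a polynomial of $L^2$ norm at least $1$. All these inner products are therefore more than $4n^{-10}$ apart, with probability $1-O(1/n)$. On this event, every match for a training input identifies the correct pair and gives the correct label.

It remains to show that a match usually exists. Let $J$ be the set of indices in the last $k_0$ steps. The expected number of repeated draws is at most $k_0^2/(2n)$, so $|J|\ge k_0/2$ with probability $1-o(1)$. Fix such a $J$ and an index $i$.

Put $h=\lfloor k_0/2\rfloor\ge k_0/3$. The first $T_0$ steps contain at least $T_0/(4h)$ disjoint blocks of length $2h$. A block supplies a match for $x_i$ if its first half contains $i$ and its second half meets $J$. Since $h|J|\le n$, this has probability at least

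$$\frac h{2n}\cdot\frac{h|J|}{2n}\ge\frac{h^2k_0}{8n^2}.$$

The blocks are independent, so all of them fail with probability at most $\exp(-T_0hk_0/(32n^2))\le e^{-3}$. The expected training error is at most $e^{-3}+o(1)$, while the test error is $1/2$. $\square$

**Proof of Theorem 6.2:** Put $\bar x=yx$, and let $\beta^{(i)}$ be the signal of example $i$. With probability $1-o(1)$, the fraction of examples with signal $\beta_2$ is $1/5+o(1)$, and

$$\|\bar x_i\|^2=d+O(r^2),\qquad\big|\langle\bar x_i,\bar x_j\rangle-r^2\langle\beta^{(i)},\beta^{(j)}\rangle\big|\le n^2\log n\quad(i\ne j). \tag{C.1}$$

Fix such a sample. With probability $1-o(1)$, the second estimate also holds between a test point and all training points. By (1), $w_t=\sum_ic_{t,i}\bar x_i$, with $c_{t,i}\ge0$ and $\sum_ic_{t,i}\le1/\mu$.

We use the usual recursion for strongly convex SGD. Suppose that $v_{t+1}=v_t-\eta\chi_t$, with $\|\chi_t\|\le\Gamma$, $\eta\gamma\le1$, and

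$$\mathbb E[\langle\chi_t,v_t-v^*\rangle\mid\text{past}]\ge\tfrac\gamma2\|v_t-v^*\|^2-\epsilon.$$

Expanding the square and iterating gives

$$\mathbb E\|v_T-v^*\|^2\le(1-\eta\gamma)^T\|v_0-v^*\|^2+(2\epsilon+\eta\Gamma^2)/\gamma. \tag{C.2}$$

*(i)* By (C.1), the Gram matrix of the $\bar x_i$ is $d(I+E)$, where the absolute row sums of $E$ are $O(n^{-1/2})$. Hence some $w^*=\sum_ic_i\bar x_i$ has all training margins equal to $1$, with $c_i=(1+o(1))/d$ uniformly. Since $0\le n\mu c_i\le1$, this vector satisfies the optimality condition for the regularized empirical hinge loss. Also $\|w^*\|^2=\sum_ic_i=O(n^{-3})$.

On a test point with signal $\beta$, the margin of $w^*$ is

$$n^{-1/2}\big(\langle\tfrac45\beta_1+\tfrac15\beta_2,\ \beta\rangle+o(1)\big).$$

The inner product equals $3/5$ for $\beta_1$ and $-2/5$ for $\beta_2$.

Apply (C.2) to $w_t$, with $\eta=\lambda$, $\gamma=\mu$, $\epsilon=0$ and $\Gamma^2=O(d)$. It gives $\mathbb E\|w_T-w^*\|^2=O(n^{-4})$. For a test point, $\mathbb E\langle w_T-w^*,\bar x\rangle^2=O(r^2n^{-4})=o(1/n)$. Thus $w_T$ and $w^*$ agree with probability $1-o(1)$, and the test error tends to $1/5$.

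*(ii)* Let $i_t$ be the index drawn at step $t$, and put $\iota_t=\mathbf 1\{\langle w_t,\bar x_{i_t}\rangle<1\}$. Define $v_t=r^2\sum_ic_{t,i}\beta^{(i)}$. Then $\|v_t\|\le20\sqrt2$ and

$$v_{t+1}=v_t-20\lambda\mu\,\chi_t,\qquad\chi_t=v_t/20-\iota_t\beta^{(i_t)}.$$

Let $v^*=e_1+2e_2$. It has margin $1$ on both signals, and $v^*/20=\frac3{20}\beta_1+\frac1{10}\beta_2$. These coefficients are below the empirical frequencies of the signals, so $v^*$ minimizes

$$\Psi(v)=\frac1n\sum_i\big(1-\langle v,\beta^{(i)}\rangle\big)_++\frac{\|v\|^2}{40}.$$

Put $k=\lceil2\log n/(\lambda\mu)\rceil=o(n)$. Given the past, with probability at least $1-k/n$ the index $i_t$ was not drawn in the previous $k$ steps. In that case $c_{t,i_t}\le n^{-2}/\mu$, and (C.1) gives

$$\big|\langle w_t,\bar x_{i_t}\rangle-\langle v_t,\beta^{(i_t)}\rangle\big|\le\frac{n^2\log n+2dn^{-2}}{\mu}=:\epsilon_0=o(1).$$

Write $p=\langle v_t,\beta^{(i_t)}\rangle$. On this event $\iota_t(1-p)\ge(1-p)_+-\epsilon_0$. Since $v^*$ has margin $1$,

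$$\langle\chi_t,v_t-v^*\rangle=\iota_t(1-p)+\frac{\|v_t\|^2-\|v^*\|^2+\|v_t-v^*\|^2}{40}.$$

All these terms are bounded, so

$$\mathbb E[\langle\chi_t,v_t-v^*\rangle\mid\text{past}]\ge\Psi(v_t)-\Psi(v^*)+\frac{\|v_t-v^*\|^2}{40}-\epsilon_0-O(k/n).$$

As $\Psi(v_t)\ge\Psi(v^*)$, we can apply (C.2) with $\gamma=1/20$, $\eta=20\lambda\mu$ and $\Gamma=O(1)$. It gives $\mathbb E\|v_T-v^*\|^2\to0$. By (C.1), the margin on a test point is $\langle v_T,\beta\rangle+o(1)$ with probability $1-o(1)$. It therefore tends to $1$ in probability. $\square$
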